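# The Price of Public Directions in Private Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DPZero trains a model privately from forward passes, and it remains private when its search directions are disclosed. On $n$ records and a loss of effective rank $r$, it reaches squared gradient norm $\tilde O(\sqrt r/(n\varepsilon))$ with $\tilde O(n^2\varepsilon\sqrt r)$ per-record queries. We prove that in high dimension this error is optimal, and that this query count is optimal if the queries are public. If they can be hidden, the optimal count is $\tilde\Theta(n^2\varepsilon^2)$, which is smaller by a factor of up to $n$. More generally, we determine the best error attainable with $Q$ queries and $s$ hidden bits per record, up to logarithmic factors. The lower bound covers all adaptive algorithms, allows non-private iterates, and holds already for convex losses.

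## 1 Introduction

Zeroth-order methods fine-tune a model from loss values alone, so they run on hardware that cannot hold a backward pass [2]. They pay for this in forward passes. Zhang, Li, Thekumparampil, Oh and He [1] gave a differentially private (DP) method of this kind, DPZero, for the problem

$$\min_{x\in\mathbb R^d}\;F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i).\tag{1}$$

Each iteration draws one direction, takes a finite difference of every loss along it, and releases the clipped average with scalar noise. The error depends on the effective rank $r$ of the Hessian and only logarithmically on $d$. The number of oracle calls, however, is about $r$ times that of private gradient descent.

DPZero is built on the decision to treat the direction as public. Its guarantee holds against an observer who knows which record was evaluated along which direction. This matters when directions are broadcast to clients, when seeds are logged, or when the data order is fixed. Zhang et al. leave open whether momentum or variance reduction can improve the rate or the cost, and whether the randomness of the estimator can be put to use. These problems lead to one question.

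*How many forward passes does private optimization need, and does the answer depend on whether the queries are public?*

Let the losses be $L$-Lipschitz and $\ell$-smooth, let $\Delta$ bound the initial gap, and put $R=r\ell\Delta/L^2$. Suppose an algorithm makes $Q$ queries and hides $s$ bits about the directions applied to each record. We show that the optimal squared gradient norm is $\tilde\Theta(L^2\mathcal E(Q,s))$, where

$$\mathcal E(Q,s):=\frac{\sqrt R}{n\varepsilon}+\sqrt{\frac RQ}+\left(\frac{R^2}{nQ(\varepsilon^2+s)}\right)^{1/3}.\tag{2}$$

The first term is the cost of privacy and the second is the cost of limited queries. The third is the cost of disclosing the queries. We prove the following.

- **A lower bound for estimation.** We bound the accuracy of private mean estimation from adaptive linear measurements that are partly or wholly visible (Theorem 1). The proof is a fingerprinting argument whose test vector is projected onto a convex body built from the published transcript.

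- **A lower bound for optimization.** No algorithm beats (2) in high dimension (Theorem 2). Hence neither the error of DPZero nor, with public queries, its cost can be improved by more than logarithmic factors.

- **A matching algorithm.** A version of DPZero with one $s$-bit key per record attains (2), for $s=0$ and for all $s\gtrsim\log(1/\delta)$ (Theorem 3). When $\varepsilon\sqrt r\ge1$, hiding only the directions gives the full saving at the optimal error, even if the records are visited in a fixed public order (Corollary 4.2).

### 1.1 Related Works

**Zeroth-order optimization.** Duchi et al. [3] proved tight lower bounds for convex optimization with two-point feedback. Recent nonconvex lower bounds include [4], under a bound on the curvature trace, and [5]. These works do not involve privacy. Gopi, Lee and Liu [6] showed that $\tilde\Theta(\min\{n^2\varepsilon^2,nd\})$ function values are necessary and sufficient for optimal private stochastic convex optimization. Their lower bound counts the information needed for the target accuracy, and their algorithm does not publish its queries. Appendix D shows that this secrecy is necessary when $d\gg n\varepsilon^2$.

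**Differentially private optimization.** Arora et al. [7] reduced mean estimation to private stationarity through a Huber loss. Our reduction follows theirs, with the dimension chosen to exhaust the trace bound. The first two terms of (2) are what [7] and [3] suggest after this choice; our main contribution is the third. Menart and Nikolov [8] proved lower bounds on the gradient complexity of private optimization. For smooth losses their bounds are at most of order $n$. Indeed, with gradients, one pass in a fixed order is optimal for sufficiently smooth stochastic convex problems [9], and correlated noise can often replace secret sampling [10].

**Hidden queries.** Secret sampling amplifies privacy [11], and Tang et al. [12] combine it with the DPZero update. The closest works to ours in spirit are Chen et al. [13] and Asi et al. [14]. They sparsify each user's vector and hide the sparsity pattern, because the Gaussian mechanism would otherwise need more noise. Theorem 1 shows that every mechanism suffers this loss, and Corollary 4.2 adapts their idea to search directions. Related lower bounds concern the number of messages in the shuffle model [15] or particular samplers for DP-SGD [16]. Requiring privacy of the access pattern goes back to differential obliviousness [17]. We know of no earlier lower bound that relates the number of function evaluations to their secrecy.

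Our proofs use fingerprinting [18, 19] in its score form [20], and the soft-covering method [21, 22].

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_K$ is the projection onto a closed convex set $K$. We identify a subspace with its orthogonal projector. We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $\mathrm{clip}_C$ for the projection onto $[-C,C]$. Logarithms are natural. Tildes hide logarithmic factors. The initial point is $x_0=0$.

We use Assumption 3.5 of [1], with a name for the initial gap.

**Assumption 2.1.** Every $f(\cdot;\xi_i)$ is $L$-Lipschitz and $\ell$-smooth. The average $F_S$ is twice differentiable and $F_S(0)-\min F_S\le\Delta$. There is a matrix $H\succeq0$ with $\|H\|_2\le\ell$ and $\mathrm{tr}(H)\le r\|H\|_2$ such that $-H\preceq\nabla^2F_S(x)\preceq H$ for all $x$.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one position. A published variable $Y$ is $(\varepsilon,\delta)$-DP if $\mathbb P_S(Y\in E)\le e^\varepsilon\,\mathbb P_{S'}(Y\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. Our lower bound needs this only for datasets of $L$-Lipschitz, $\ell$-smooth losses. Our algorithm satisfies it for all datasets. Throughout, $0<\varepsilon\le1$.

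### 2.2 Zeroth-Order Optimization

A *query* specifies a record $i$, a point $x$, a direction $u\in\mathbb R^d$ and a radius $\lambda>0$. It costs two forward passes on one record and returns

$$D_i(x,u)=\frac{f(x+\lambda u;\xi_i)-f(x-\lambda u;\xi_i)}{2\lambda}.$$

**Definition 2.2.** A *$(Q,s)$-algorithm* makes at most $Q$ adaptive queries and publishes a transcript $Y$. The transcript determines an output $\hat x$ and, for each record $i$, a list $\mathcal L_i(Y)$ of at most $2^s$ subspaces. On every run, the span of the directions applied to record $i$ belongs to $\mathcal L_i(Y)$. The algorithm is DP if $Y$ is DP. Here $s$ is a nonnegative integer or $\infty$, and for $s=\infty$ no lists are required.

We say that the queries are *public* if $s=0$, as they are for DPZero. An otherwise public method has $s=64$ if its batches come from a secret 64-bit seed. It has $s=\lceil j\log_2n\rceil$ if it secretly shuffles the data $j$ times.

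Nothing else is restricted. The points $x$, the answers and the internal state may be secret and may depend arbitrarily on the data. Secret randomness is unlimited.

## 3 Public Queries Need More Forward Passes

We first prove a lower bound for estimating a mean, and then embed that problem in (1).

### 3.1 Mean Estimation from Visible Measurements

Draw $\mu\sim\mathcal N(0,\nu^2I_k)$ and independent $z_1,\dots,z_n\sim\mathcal N(0,I_k)$, and let $a_i=\mu+z_i$. A query $(i,u)$ returns $\langle a_i,u\rangle$. Definition 2.2 applies to these queries, with an estimate $\hat\mu$ as the output.

**Theorem 1.** *Let $\delta\le1/n$, $k\ge5\log(4n)$ and $0<\nu\le1/44$. Consider a $(Q,s)$-algorithm that is $(\varepsilon,\delta)$-DP on datasets with $\max_i\|a_i\|\le3\sqrt k$. If $\|\hat\mu-\mu\|\le\nu\sqrt k/200$ with probability at least $1/2$, then*

$$3380\,\nu^2\;\ge\;\max\left\{\frac k{n^2\varepsilon^2},\;\frac kQ,\;\frac{k^2}{nQ(\varepsilon^2+s)}\right\}.\tag{3}$$

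**Remark 3.1.** The third term arises as follows. Let $P_i$ project onto the directions applied to record $i$. An accurate estimate must correlate with $\sum_iP_iz_i$. An attacker who knows $P_i$ can test for record $i$ inside its range, which typically has dimension $Q/n$. Noise in the other dimensions then gives that record no protection.

Two obstacles remain. The algorithm can align its error with the measured subspaces, and for $s>0$ the attacker does not know those subspaces. We therefore replace the usual test vector $\hat\mu-\mu$ by a smoothed projection of it onto a convex body. Every vector in this body has small total projection onto *every* selection of subspaces consistent with $Y$. The body still contains most of the Gaussian measure, which suffices to preserve the correlation. Appendix B gives the proof.

### 3.2 The Lower Bound under Low Effective Rank

A trace bound of $r\ell$ permits $k$ directions of curvature $r\ell/k$. A gradient of squared norm $\eta L^2$ in these directions is compatible with the gap $\Delta$ for $k$ up to order $R/\eta$. We apply Theorem 1 in that dimension.

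**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge2$ and $\delta\le1/n$, and suppose that*

$$\frac1n\le\eta\le\min\left\{\mathcal E(Q,s),\;c_0,\;\frac{\ell\Delta}{L^2\log n}\right\},\qquad d\ge\frac{C_0R}\eta.$$

*For every $(\varepsilon,\delta)$-DP $(Q,s)$-algorithm, there is a dataset of convex losses satisfying Assumption 2.1 on which*

$$\mathbb P\big(\|\nabla F_S(\hat x)\|^2\ge c_0L^2\eta\big)\ge1/4.$$

**Remark 3.2.** If $R\ge1$, then $\mathcal E(Q,s)\ge1/n$. Also, the initial point already has squared gradient norm at most $\min\{L^2,2\ell\Delta\}$. So one may take $\eta=\mathcal E(Q,s)$ throughout the nontrivial range, apart from a factor $O(\log n)$ at its boundary.

**Remark 3.3.** The theorem covers momentum, variance reduction, correlated noise and output perturbation. It does not conflict with the faster variance-reduced rates of [7], because here $d$ is much larger than $r$. It also covers plain function values. The hard losses vanish at $0$, so the value at $y$ is the query with $x=y/2$, $u=y$ and $\lambda=1/2$.

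**Remark 3.4.** The obstruction comes from the zeroth-order oracle. One gradient determines a hard loss completely. On these instances, a first-order method can therefore simulate any algorithm after one public pass.

## 4 Keyed DPZero: Matching the Lower Bound

Two ideas turn DPZero into an algorithm that attains (2).

**One key per record.** Each record holds a secret $s$-bit key. For every direction, a fresh public hash of the key decides whether the record is evaluated. The batches are then exactly independent Poisson samples, whatever the value of $s$, so the convergence analysis does not involve the keys.

**Noise that protects the key.** Suppose a record takes part in about $q$ releases with noise multiplier $\sigma$. These releases carry $O(q/\sigma^2)$ nats about its participation pattern. Once $s$ exceeds this amount, the transcript is nearly the same as under fully secret sampling. The requirement $\sigma^2\gtrsim q/s$ produces the third term of (2).

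> **Algorithm 1 (Keyed DPZero).**
>
> **Input:** iterations $T$, directions per iteration $m$, sampling rate $p=2^{-a}$, stepsize $\alpha$, radius $\lambda$, threshold $C$, noise multiplier $\sigma$.
>
> 1. Draw secret uniform keys $\kappa_1,\dots,\kappa_n\in\mathbb F_2^s$.
> 2. For all $i\le n$, $0\le t<T$ and $j\le m$, draw an independent uniform affine map $h_{itj}:\mathbb F_2^s\to\mathbb F_2^a$. Set $I_{tj}=\{i:h_{itj}(\kappa_i)=0\}$.
> 3. If $\sum_{t,j}|I_{tj}|>Q$, publish only "abort" and $\hat x=0$, and stop.
> 4. For $t=0,\dots,T-1$, draw independent $u_{tj}\sim\mathcal N(0,I_d)$ and $\zeta_{tj}\sim\mathcal N(0,1)$ for $j\le m$, and set
> $$y_{tj}=\sum_{i\in I_{tj}}\mathrm{clip}_C\big(D_i(x_t,u_{tj})\big)+C\sigma\zeta_{tj},\qquad x_{t+1}=x_t-\frac{\alpha}{mpn}\sum_{j=1}^my_{tj}u_{tj}.$$
> 5. Publish all $h_{itj}$, $u_{tj}$ and $y_{tj}$, and $\hat x=x_\tau$ for a uniform $\tau\in\{0,\dots,T-1\}$.

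**Theorem 3.** *Let $R\ge1$, $n\ge2$, $\delta\in(0,1)$ and $Q\ge\max\{n,2\log(16/\delta)\}$. Let $s=0$ or $10\log(32/\delta)\le s<\infty$. Put $\eta=\mathcal E(Q,s)$ and $\Lambda=\log(32Q/\delta)$, and suppose that $\eta\le\min\{1,\ell\Delta/L^2\}$. For any integer $1\le m\le r$, choose*

$$T=\Big\lceil\frac R{m\eta}\Big\rceil,\quad N=mT,\quad\alpha=\frac m{16r\ell},\quad C=2L\sqrt{\log n},\quad\lambda\le\frac L{4\ell d\sqrt n}.$$

*Let $p$ be the largest power of two that is at most $\min\{1,Q/(4nN)\}$, and let*

$$\sigma^2=4000\,\Lambda^3\Big(1+\frac{p^2N}{\varepsilon^2}+\frac{pN}{\varepsilon^2+s}\Big).$$

*Then Algorithm 1 is an $(\varepsilon,\delta)$-DP $(Q,s)$-algorithm. Under Assumption 2.1,*

$$\mathbb E\|\nabla F_S(\hat x)\|^2=O\big(\Lambda^4L^2\,\mathcal E(Q,s)\big).$$

The proof is in Appendix C. The bound holds for nonconvex losses and does not depend on $d$.

**Remark 4.1.** In the range of Theorems 2 and 3, reaching a feasible error $\eta L^2$ takes

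$$\tilde\Theta\left(\frac R{\eta^2}+\frac{R^2}{n(\varepsilon^2+s)\,\eta^3}\right)$$

queries. Take a modest target $\eta=1/\mathrm{polylog}(n)$ and $R\ge n$. Hidden queries then need about $R/n$ epochs, whereas public queries need about $(R/n)^2/\varepsilon^2$. Disclosure thus at least squares the number of epochs. At the largest feasible rank, $R\approx n^2\varepsilon^2$, the ratio is about $n$.

The saving does not require a secret data order.

**Corollary 4.2.** *Let $\ell\Delta=L^2$, $r\ge1$ and $n\varepsilon\ge3\sqrt r$. There is an $(\varepsilon,\delta)$-DP algorithm that queries the records in a fixed public sequence, makes $\tilde O(n^2\varepsilon^2+n^2\varepsilon/\sqrt r)$ queries, and has $\mathbb E\|\nabla F_S(\hat x)\|^2=\tilde O(L^2\sqrt r/(n\varepsilon))$ under Assumption 2.1.*

**Table 1.** Queries needed in high dimension to reach the error of DPZero, for $\ell\Delta=L^2$ and $n\varepsilon^2\ge1$. Logarithmic factors are omitted. All lower bounds follow from Theorem 2.

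| What is hidden | Lower bound | Upper bound |
|---|---|---|
| Nothing | $n^2\varepsilon\sqrt r$ | $n^2\varepsilon\sqrt r$ (DPZero [1]) |
| $s\gtrsim\log(1/\delta)$ bits per record | $n^2\varepsilon^2(1+\varepsilon\sqrt r/s)$ | $n^2\varepsilon^2(1+\varepsilon\sqrt r/s)$ (Theorem 3) |
| Directions only | $n^2\varepsilon^2$ | $n^2\varepsilon^2+n^2\varepsilon/\sqrt r$ (Corollary 4.2) |
| Everything | $n^2\varepsilon^2$ | $n^2\varepsilon^2$ (Theorem 3) |

**Remark 4.3.** By the second row, the full saving needs $\tilde\Omega(\varepsilon\sqrt r)$ hidden bits per record. A method whose queries are hidden only by shuffling must therefore reshuffle $\tilde\Omega(\varepsilon\sqrt r)$ times. These statements concern the standard, statistical definition of privacy. Against computationally bounded observers, a pseudorandom generator can stretch a short key.

## 5 Conclusion

Under its effective rank assumption and in high dimension, DPZero is nearly optimal in error among all private algorithms. It is also nearly optimal in cost among those with public queries. A polynomial reduction in forward passes requires hiding the queries, and (2) states how much must be hidden.

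Some gaps remain. We have not optimized the logarithmic factors or treated budgets below one epoch. For $0<s<10\log(32/\delta)$, we only have the upper bound for $s=0$, which matches up to logarithms when $\varepsilon$ is constant. The third row of Table 1 is tight only for $\varepsilon\sqrt r\gtrsim1$. Finally, the optimal trade-off for $d\ll R/\eta$ is open.

## A Technical Lemmas

Let $G\sim\mathcal N(0,I_k)$ and let $X$ be binomial. We use the Chernoff bounds

$$\mathbb P(\|G\|>2\sqrt k)\le e^{-0.8k},\qquad\mathbb P(X\ge2\,\mathbb EX+t)\le e^{-t}.\tag{4}$$

**Lemma A.1 (Test vector).** *Let $K\subset\mathbb R^k$ be compact and convex, with $0\in K$ and $\mathbb P(G\notin K)\le1/12$. The map $\psi_K(v)=\mathbb E\,\Pi_K(v+G)$ takes values in $K$ and is smooth with bounded derivative. Its divergence is nonnegative everywhere, and is at least $k/4$ when $\|v\|\le\sqrt k/4$.*

*Proof.* The map is a Gaussian convolution of a bounded map into the convex set $K$, which gives the first claims. Differentiating the Gaussian density gives

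$$\mathrm{div}\,\psi_K(v)=\mathbb E\langle G,\Pi_K(v+G)\rangle=\mathbb E\langle G,\Pi_K(v+G)-\Pi_K(v)\rangle.$$

This is nonnegative because projections are monotone. Projections are also nonexpansive, so the divergence is at least $\mathbb E\langle G,\Pi_KG\rangle-\sqrt k\,\|v\|$.

Since $0\in K$, we have $\langle G,\Pi_KG\rangle\ge0$, and this inner product equals $\|G\|^2$ when $G\in K$. By Cauchy–Schwarz and $\mathbb E\|G\|^4\le3k^2$,

$$\mathbb E\langle G,\Pi_KG\rangle\ge k-\mathbb E\big[\|G\|^2\mathbf 1_{G\notin K}\big]\ge k-\sqrt{3k^2/12}=k/2.\qquad\square$$

**Lemma A.2 (Adaptive measurements).** *In the model of Section 3.1, let $P_i$ project onto the span of the directions applied to record $i$, and let $Z=\sum_iP_iz_i$. Let $w=w(\mu,Y)$ be bounded and smooth in $\mu$, with bounded derivative. Then:*

1. $\mathbb E\|Z\|^2\le Q$.
2. $\mathbb E\langle w,P_iz_i\rangle=\mathbb E\langle w,z_i\rangle$ *for every $i$.*
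3. $\mathbb E\langle w,Z\rangle=-\mathbb E\,\mathrm{div}_\mu w+\nu^{-2}\,\mathbb E\langle w,\mu\rangle$.

*Proof.* Condition on the algorithm's coins. Suppose the $t$-th query concerns record $i_t$. Let $v_t$ be the normalized component of its direction orthogonal to the earlier directions on that record. Set $v_t=0$ if this component vanishes or the algorithm has stopped. The values $o_t=\langle a_{i_t},v_t\rangle$ carry the same information as the original answers.

Orthogonal components of a standard Gaussian are independent. By induction on $t$, given $\mu$ and $o_1,\dots,o_t$, the unmeasured components of the $z_i$ are therefore independent standard Gaussians on their subspaces. At $t=Q$ this proves (2).

It also shows that $o_t-\langle\mu,v_t\rangle$ is standard normal given $\mu$ and the past, whenever $v_t\ne0$. Hence $Z=\sum_t(o_t-\langle\mu,v_t\rangle)v_t$ is a sum of $Q$ martingale differences, each with second moment at most one. This proves (1).

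Finally, the density of $\mu$ given all the answers is proportional to

$$\exp\Big(-\frac{\|\mu\|^2}{2\nu^2}-\frac12\sum_t(o_t-\langle\mu,v_t\rangle)^2\Big).$$

Its logarithmic gradient is $Z-\mu/\nu^2$. The answers and coins determine $Y$, so integration by parts in $\mu$ proves (3). $\square$

The next two lemmas are standard. We prove the forms that we need.

**Lemma A.3 (Soft covering).** *Let $b$ be a random element of a finite set, let each $W_b$ be a positive density, and put $\bar W=\mathbb EW_b$. Let $b_1,\dots,b_M$ be pairwise independent copies of $b$, and let $y\sim W_b$ given $b$. For every $J>0$,*

$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_jW_{b_j},\,\bar W\Big)\le\mathbb P\big(W_b(y)>J\bar W(y)\big)+\frac12\sqrt{J/M}.$$

*Proof.* Write $W_b=W_b'+W_b''$, where $W_b'=W_b\mathbf 1\{W_b\le J\bar W\}$. At each $y$, the variance of $M^{-1}\sum_jW'_{b_j}(y)$ is at most $J\bar W(y)^2/M$. The expected $L^1$ distance of this average from its mean is therefore at most $\sqrt{J/M}$. For $W''$, the corresponding distance is at most $2\,\mathbb E\int W_b''=2\,\mathbb P(W_b(y)>J\bar W(y))$. Add the two bounds and divide by two. $\square$

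**Lemma A.4 (Accounting).** *Consider $J$ adaptive scalar releases. Given the earlier releases, each is a sum of three parts: a quantity that does not depend on record $i$; a contribution of record $i$ in $[-1,1]$, included with probability $p$ by a fresh secret coin; and $\mathcal N(0,\sigma^2)$ noise. Let $\delta'\in(0,1)$ and $\Lambda_0=\log(3(1+pJ)/\delta')$. If*

$$\sigma^2\ge400\,\Lambda_0^2\,(1+p^2J/\varepsilon^2),$$

*then the releases are $(\varepsilon,\delta')$-DP with respect to record $i$.*

*Proof.* Put $\delta_0=\delta'/(2+2pJ)$ and $\varepsilon_0=3\sqrt{\Lambda_0}/\sigma<1/2$. The Gaussian mechanism with sensitivity $2$ is $(\varepsilon_0,\delta_0)$-DP when $\varepsilon_0<1$ and $\sigma>2\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ [23, Theorem A.1]. Both conditions hold here.

Fix an event for one release. Let $\pi_0,\pi_1,\pi_1'$ be its probabilities with the record omitted, included and replaced. Put $\pi=(1-p)\pi_0+p\pi_1$ and $\pi'=(1-p)\pi_0+p\pi_1'$. Then

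$$\pi_1\le e^{\varepsilon_0}\min\{\pi_0,\pi_1'\}+\delta_0\le\pi_1'+(e^{\varepsilon_0}-1)\pi'+\delta_0.$$

Hence $\pi\le e^{\varepsilon_1}\pi'+p\delta_0$, where $\varepsilon_1=2p\varepsilon_0$.

Advanced composition [23, Theorem 3.20] gives the privacy parameters $\sqrt{2J\log(2/\delta')}\,\varepsilon_1+J\varepsilon_1(e^{\varepsilon_1}-1)$ and $Jp\delta_0+\delta'/2$. Since $J\varepsilon_1^2\le0.09\,\varepsilon^2/\Lambda_0$, these are at most $\varepsilon$ and $\delta'$. $\square$

## B Detailed Proof and Analysis of the Lower Bounds

### Proof of Theorem 1

**The convex body.** For finite $s$, put $B=2Q+3ns$ and

$$M_Y(v)=\max\Big\{\sum_i\|P_i'v\|^2:\;P_i'\in\mathcal L_i(Y),\;\sum_i\mathrm{rank}\,P_i'\le Q\Big\}.$$

The true projectors $(P_i)$ are one admissible selection. Define the compact convex set

$$K(Y)=\{v:\;\|v\|\le5\sqrt k,\;\;M_Y(v)\le25B\}.$$

For $s=\infty$, keep only the first constraint.

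Fix $Y$ and take an independent $G\sim\mathcal N(0,I_k)$. A projector $P$ of rank $q$ satisfies $\mathbb E\exp((\|PG\|^2-2q)/4)=(2/e)^{q/2}\le1$. By Jensen's inequality,

$$\mathbb EM_Y(G)\le2Q+\sum_i\mathbb E\max_{P\in\mathcal L_i(Y)}\big(\|PG\|^2-2\,\mathrm{rank}\,P\big)\le2Q+4ns\log2\le B.$$

Markov's inequality, applied to each constraint, gives $\mathbb P(G\notin K(Y))\le2/25<1/12$.

**Accuracy forces correlation.** Set

$$w(\mu,Y)=\psi_{K(Y)}\big(50(\hat\mu-\mu)/\nu\big),\qquad\Gamma=\sum_i\mathbb E\langle w,P_iz_i\rangle.$$

Since $w\in K(Y)$, on every run

$$\|w\|\le5\sqrt k,\qquad\text{and, for finite }s,\qquad\sum_i\|P_iw\|^2\le25B.\tag{5}$$

By Lemma A.1, $-\mathrm{div}_\mu w$ is always nonnegative. It is at least $50k/(4\nu)$ when the estimate has the assumed accuracy. Also $|\mathbb E\langle w,\mu\rangle|\le5k\nu$. Lemma A.2(3) now gives

$$\Gamma\ge\frac{50k}{8\nu}-\frac{5k}\nu\ge\frac k\nu.\tag{6}$$

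**Privacy limits correlation.** Fix $i$. Let $Y'$ be the transcript when $z_i$ is replaced by an independent copy $z_i'$. Then $(\mu,Y')$ has the law of $(\mu,Y)$ and is independent of $z_i$. We claim that every function $g$ with $0\le g(\mu,z,y)\le5\sqrt k\,\|z\|$ satisfies

$$\mathbb Eg(\mu,z_i,Y)\le e^\varepsilon\,\mathbb Eg(\mu,z_i,Y')+11k/n,\tag{7}$$

and that the same holds with $Y$ and $Y'$ exchanged.

Consider the event that $\mu/\nu$, $z_i'$ and all the $z_j$ have norm at most $2\sqrt k$. By (4), it fails with probability at most $(n+2)(4n)^{-4}\le1/(64n^2)$. By Cauchy–Schwarz, its complement contributes at most $5k/(8n)$ to the left side of (7). On the event, the two datasets are neighbors in the private domain, and $g\le10k$. Condition on the data and integrate the DP inequality over the level sets of $g$. This gives the factor $e^\varepsilon$ and an additive term $10k\delta\le10k/n$, proving (7).

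Now let $v=v(\mu,Y)$ have norm at most $5\sqrt k$. By independence, the positive and negative parts of $\langle v(\mu,Y'),z_i\rangle$ both have mean $\mathbb E\|v\|/\sqrt{2\pi}$. Apply (7) to the positive part, and its exchanged form to the negative part. This yields

$$\mathbb E\langle v,z_i\rangle\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}\,\mathbb E\|v\|+\frac{22k}n\le\varepsilon\,\mathbb E\|v\|+\frac{22k}n.\tag{8}$$

**The first two terms.** Lemma A.2(2) and (8) with $v=w$ give $\Gamma\le5n\varepsilon\sqrt k+22k$. Since $22k\le k/(2\nu)$, (6) implies $k\le100\nu^2n^2\varepsilon^2$.

Lemma A.2(1) and (5) give $\Gamma\le5\sqrt{kQ}$. Hence

$$k\le25\nu^2Q.\tag{9}$$

This completes the case $s=\infty$.

**The third term.** If $s=0$, then $P_i$ is a function of $Y$. Apply (8) with $v=P_iw$ and sum over $i$. By Cauchy–Schwarz and (5),

$$\Gamma\le5\varepsilon\sqrt{nB}+22k.$$

If $s\ge1$, fix $\theta>0$ and define

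$$g_i(\mu,z,y)=\max_{P\in\mathcal L_i(y)}\Big(\langle Pw(\mu,y),z\rangle-\frac\theta2\|Pw(\mu,y)\|^2\Big)_+.$$

Since $z_i$ is independent of $(\mu,Y')$, we have $\mathbb E\exp(\theta g_i(\mu,z_i,Y'))\le1+2^s\le3^s$. Jensen's inequality, (7) and $e\log3<3$ give $\mathbb Eg_i(\mu,z_i,Y)\le3s/\theta+11k/n$. The true $P_i$ lies in $\mathcal L_i(Y)$, so (5) gives

$$\Gamma\le\frac{3ns}\theta+\frac{25\theta B}2+11k.$$

Optimizing $\theta$ yields $\Gamma\le13\sqrt{nsB}+11k$.

In both cases, $\Gamma\le13\sqrt{n(\varepsilon^2+s)B}+22k$. Together with (6), this gives

$$k^2\le676\,\nu^2n(\varepsilon^2+s)B.$$

If $ns\le Q$, then $B\le5Q$ and the third term of (3) follows. If $ns>Q$, then (9) already gives $k^2\le625\nu^4Q^2\le\nu^2nsQ$. $\square$

### Proof of Theorem 2

**Parameters.** Put $C_1=2\cdot10^{10}$ and $c_1=1/(4800\sqrt{C_1})$. We prove the theorem with $C_0=2C_1$ and $c_0=4c_1^2$. Set

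$$k=\lceil C_1R/\eta\rceil,\qquad\nu=800\sqrt\eta,\qquad\beta=\frac{r\ell}{2k},\qquad\rho=\frac{c_1L}{\sqrt k}.$$

The hypotheses give $R/\eta\ge r\log n$ and $n\ge1/c_0$. Hence $\max\{r,5\log(4n)\}\le k\le2C_1R/\eta\le d$. Also $\nu\le1/44$.

**The losses.** They depend only on the first $k$ coordinates, so we project all directions and lists onto these coordinates and work in $\mathbb R^k$. Define

$$f(x;a)=\phi(x)-\rho\langle a,x\rangle,\qquad\phi(x)=\frac{L^2}{4\beta}\Big(\sqrt{1+4\beta^2\|x\|^2/L^2}-1\Big).$$

Differentiation gives $\|\nabla\phi\|\le L/2$ and $0\preceq\nabla^2\phi\preceq\beta I$. Thus $f(\cdot;a)$ is convex, $\ell$-smooth and $L$-Lipschitz whenever $\|a\|\le3\sqrt k$. The matrix $H=\mathrm{diag}(\ell,\beta,\dots,\beta)$ dominates the Hessian. It has norm $\ell$ and trace at most $\ell+r\ell/2\le r\ell$.

Draw the $a_i$ as in Section 3.1, and let $\bar a$ be their mean. By (4), with probability at least $63/64$,

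$$\|\mu\|\le2\nu\sqrt k,\qquad\max_i\|z_i\|\le2\sqrt k,\qquad\|\bar a-\mu\|\le2\sqrt{k/n}\le\frac{\nu\sqrt k}{400}.\tag{10}$$

On this event, $\max_i\|a_i\|\le3\sqrt k$ and $\|\rho\bar a\|\le3c_1L\nu<L/2$. The minimum of $F_S$ is then attained, and

$$F_S(0)-\min F_S=\frac{L^2}{4\beta}\Big(1-\sqrt{1-4\|\rho\bar a\|^2/L^2}\Big)\le\frac{\|\rho\bar a\|^2}\beta\le36\cdot800^2\,C_1c_1^2\,\Delta=\Delta.$$

So Assumption 2.1 holds on (10).

**The reduction.** A query to record $i$ along $u$ returns a known quantity minus $\rho\langle a_i,u\rangle$. The optimizer therefore yields a $(Q,s)$-algorithm for Section 3.1, private on the required domain, with output $\hat\mu=\nabla\phi(\hat x)/\rho$.

Since $\eta\le\mathcal E(Q,s)$, one of the three terms of (2) is at least $\eta/3$. Using $k\ge C_1R/\eta$, the three cases give respectively

$$\frac k{n^2\varepsilon^2}\ge\frac{C_1\eta}9,\qquad\frac kQ\ge\frac{C_1\eta}9,\qquad\frac{k^2}{nQ(\varepsilon^2+s)}\ge\frac{C_1^2\eta}{27}.$$

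Each right side exceeds $3380\nu^2$. By Theorem 1, $\|\hat\mu-\mu\|>\nu\sqrt k/200$ with probability more than $1/2$. When (10) also holds,

$$\|\nabla F_S(\hat x)\|=\rho\,\|\hat\mu-\bar a\|\ge\frac{\rho\nu\sqrt k}{400}=2c_1L\sqrt\eta.$$

The two events occur together with probability more than $1/4$. By averaging, some fixed dataset satisfying Assumption 2.1 has the claimed property. $\square$

## C Detailed Proof and Analysis of Keyed DPZero (Algorithm 1)

Given the transcript, each of the $2^s$ values of $\kappa_i$ determines the directions applied to record $i$. Line 3 enforces the budget. So Algorithm 1 is a $(Q,s)$-algorithm.

The indicators $\mathbf 1\{i\in I_{tj}\}$ are independent Bernoulli$(p)$ variables, and their sum has mean at most $Q/4$. By (4), the algorithm aborts with probability at most $e^{-Q/2}\le\min\{\delta/16,2/n\}$. We analyze it without line 3 and then account for this event. The choice of $p$ gives

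$$\frac18\le pN\le\frac Q8,\qquad\frac1p\le\max\Big\{1,\frac{8nN}Q\Big\}.\tag{11}$$

**Privacy guarantee.** Fix neighbors that differ in record $i$. Condition on the directions, on $\tau$, and on the keys and hashes of the other records. It remains to study the hashes $h=(h_{itj})_{t,j}$ and the releases $y\in\mathbb R^N$. We rescale the releases by $1/C$. Let $b\in\{0,1\}^N$ be the participation pattern of record $i$, and let $|b|$ be its number of ones.

*Case $s=0$.* Here $h$ determines $b$. By (4) and (11), except with probability $\delta/4$,

$$|b|\le2pN+\log(4/\delta)\le\min\{Q,\;10pN\Lambda\}.$$

Condition on such an $h$. The releases that omit record $i$ are post-processing of the earlier ones. Apply Lemma A.4 to the remaining $|b|$ releases, with sampling rate one and $\delta'=\delta/4$. Its hypothesis holds because $\Lambda_0\le\Lambda$. Thus $(h,y)$ is $(\varepsilon,\delta/2)$-DP.

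*Case $s\ge10\log(32/\delta)$.* For either dataset, let $W_b$ be the density of $y$ under pattern $b$. Then $\bar W=\mathbb EW_b$ is the density when record $i$ participates by fresh secret coins. By Lemma A.4 with $J=N$, the two versions of $\bar W$ satisfy the $(\varepsilon,\delta/4)$-DP inequalities. We show that the real transcript is close to this ideal one.

Let $W_0$ correspond to the empty pattern. Given the past, each participation shifts a Gaussian of variance $\sigma^2$ by at most one. Taking conditional expectations one release at a time gives $\mathbb E_{y\sim W_b}[W_b/W_0]\le e^{|b|/\sigma^2}$. Averaging over $b$ and using $\sigma\ge1$,

$$\mathbb E\frac{W_b(y)}{W_0(y)}\le\big(1+p(e^{1/\sigma^2}-1)\big)^N\le e^{2pN/\sigma^2}\le e^{s/10}.$$

The marginal density of $y$ is $\bar W$, so $\mathbb E[W_0(y)/\bar W(y)]=1$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{W_b(y)/\bar W(y)}\le e^{s/20}.$$

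Given $h$, the true density of $y$ is $2^{-s}\sum_\kappa W_{b(\kappa)}$, where $b(\kappa)$ is the pattern produced by key $\kappa$. These patterns are pairwise independent, because the hashes are independent uniform affine maps. Apply Lemma A.3 with $M=2^s$ and $J=2^{s/2}$, and bound its first term by Markov's inequality. The expected total variation distance from $\bar W$ is at most

$$\big(e^{s/20}+\tfrac12\big)2^{-s/4}\le2e^{-s/10}\le\delta/16.$$

So on each dataset, $(h,y)$ is within $\delta/16$ of the ideal pair in which $y\sim\bar W$ is independent of $h$.

*The abort.* Moving both laws by at most $t$ in total variation adds at most $(1+e)t$ to the second privacy parameter. With line 3 restored, that parameter is at most $\delta/2+(1+e)\delta/16$ in the first case and $\delta/4+(1+e)\delta/8$ in the second. Both are less than $\delta$.

**Utility guarantee.** Condition on the past and put $g=\nabla F_S(x_t)$. The new batches and directions are independent of the past. For one direction $u$, write

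$$A(u)=\frac1n\sum_i\mathrm{clip}_C\big(D_i(x_t,u)\big)=\langle g,u\rangle+e(u).$$

Smoothness and the nonexpansiveness of clipping give

$$|e(u)|\le\frac{\ell\lambda}2\|u\|^2+\frac1n\sum_i\big(|\langle\nabla f(x_t;\xi_i),u\rangle|-C\big)_+.$$

A standard normal $\zeta$ satisfies $\mathbb E\zeta^8=105$ and $\mathbb E(|\zeta|-t)_+^4\le3e^{-t^2/2}$ for $t\ge0$. By Minkowski's inequality,

$$(\mathbb E\,e(u)^4)^{1/4}\le\frac{105^{1/4}\ell\lambda d}2+\frac{3^{1/4}L}{\sqrt n}\le\theta:=\frac{2L}{\sqrt n}.$$

Let $y$ be the release for $u$, and put $v=yu/(pn)$. Given $u$, the scalar $y/(pn)$ has mean $A(u)$ and variance at most

$$V=\frac{C^2}{pn}+\frac{C^2\sigma^2}{(pn)^2}.$$

We have $\|\mathbb Ev-g\|=\|\mathbb E[e(u)u]\|\le\theta$. Also $(\mathbb E(u^\top Hu)^2)^{1/2}\le\sqrt3\,r\ell$ and $(\mathbb EA^4)^{1/2}\le2(\sqrt3\|g\|^2+\theta^2)$. By Cauchy–Schwarz,

$$\mathbb E\,v^\top Hv\le r\ell\,(6\|g\|^2+6\theta^2+V).$$

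The update uses the average $\bar v$ of $m$ independent copies of $v$. Since $m\le r$,

$$\mathbb E\,\bar v^\top H\bar v\le\ell\,\|\mathbb Ev\|^2+\frac1m\mathbb E\,v^\top Hv\le\frac{r\ell}m\,(8\|g\|^2+8\theta^2+V).$$

Moreover, $\langle g,\mathbb Ev\rangle\ge(\|g\|^2-\theta^2)/2$. Taylor's theorem with $\nabla^2F_S\preceq H$ and $\alpha=m/(16r\ell)$ now gives

$$\mathbb EF_S(x_{t+1})\le F_S(x_t)-\frac\alpha4\|g\|^2+\alpha\Big(\frac{3\theta^2}4+\frac V{32}\Big).$$

Summing over $t$ yields

$$\mathbb E\|\nabla F_S(x_\tau)\|^2\le\frac{64L^2R}N+\frac{12L^2}n+\frac V8.\tag{12}$$

The abort adds at most $2L^2/n$.

Since $R/\eta\ge r\ge m$, we have $R/\eta\le N\le2R/\eta$. The definition $\eta=\mathcal E(Q,s)$ then gives

$$\frac1n\le\eta,\qquad\frac N{n^2\varepsilon^2}\le2\eta,\qquad\frac NQ\le2\eta,\qquad\frac{N^2}{nQ(\varepsilon^2+s)}\le4\eta.$$

By (11), $1/(pn)\le16\eta$ and $N/(pn^2(\varepsilon^2+s))\le32\eta$. Therefore

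$$V\le C^2\big(16\eta+4000\Lambda^3(256\eta^2+34\eta)\big)=O(\Lambda^4L^2\eta).$$

Substituting into (12) proves Theorem 3. $\square$

**Proof of Corollary 4.2.** Take $m=\lfloor r\rfloor$ and

$$Q=\big\lceil\max\{n^2\varepsilon^2,\,n,\,2\log(16/\delta)\}\big\rceil,\qquad s=\big\lceil\varepsilon\sqrt r+10\log(32/\delta)\big\rceil.$$

Then $\sqrt r/(n\varepsilon)\le\eta\le3\sqrt r/(n\varepsilon)\le1$ and $T=O(n\varepsilon/\sqrt r)$.

In each iteration, visit the records in order and query each exactly $\bar m=\lceil2pm+\log(16n^2T/\delta)\rceil$ times. Use the directions that its key selects, and fill the remaining slots with dummy queries. Replace the test in line 3 by the test that some record needs more than $\bar m$ slots in some iteration. In that case, make only dummy queries and abort.

By (4) and a union bound, the new abort has probability at most $\delta/(16n)$. The privacy and utility proofs therefore apply unchanged. The sequence of queried records is deterministic, and its length is $nT\bar m\le Q/2+\tilde O(nT)$, which is the claimed bound. $\square$

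## D Extension to Convex Excess Risk

Theorem 1 also applies to private convex minimization over the unit ball of $\mathbb R^d$.

**Corollary D.1.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\delta\le1/n$ and $d\ge C_2\log(4n)$, and suppose that*

$$\frac{C_2}n\le\eta\le\min\Big\{1,\;\frac d{n^2\varepsilon^2}+\frac dQ+\frac{d^2}{nQ(\varepsilon^2+s)}\Big\}.$$

*Every $(\varepsilon,\delta)$-DP $(Q,s)$-algorithm with output in the unit ball has expected excess empirical risk at least $c_2\sqrt\eta$ on some dataset of $1$-Lipschitz linear losses.*

*Proof.* Use the model of Section 3.1 with $k=d$ and $\nu=\sqrt\eta/101$. Take $f(x;a)=-\langle a,x\rangle/(3\sqrt d)$ and $\hat\mu=\nu\sqrt d\,\hat x$. Since $3380\nu^2<\eta/3$, Theorem 1 gives $\|\hat\mu-\mu\|>\nu\sqrt d/200$ with probability more than $1/2$.

For $C_2$ large, with probability at least $3/4$, all the losses are $1$-Lipschitz and both $\|\bar a-\mu\|$ and $\big|\|\mu\|-\nu\sqrt d\big|$ are at most $\nu\sqrt d/1000$. The minimizer $x^*=\bar a/\|\bar a\|$ then satisfies $\|\nu\sqrt d\,x^*-\mu\|\le3\nu\sqrt d/1000$.

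Both events hold with probability at least $1/4$. In that case $\|\hat x-x^*\|\ge1/500$, and the excess risk is

$$\frac{\|\bar a\|}{3\sqrt d}\big(1-\langle\hat x,x^*\rangle\big)\ge\frac{\|\bar a\|}{6\sqrt d}\,\|\hat x-x^*\|^2=\Omega(\sqrt\eta).$$

Averaging over the datasets completes the proof. $\square$

**Remark D.2.** For $n\varepsilon^2+\log n\ll d\ll n^2\varepsilon^2$, the optimal excess risk $\tilde O(\sqrt d/(n\varepsilon))$ therefore needs $\tilde\Omega(nd)$ public queries. This is the cost of reading every coordinate of every record's gradient. With hidden queries, $\tilde O(n^2\varepsilon^2)$ function values suffice in expectation [6, Theorem 1.2].
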